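# The Query Complexity of Stable Data Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents trade data for data, an intermediary must learn enough about their preferences to decide who shares with whom. Rasouli and Jordan showed that under the *top agent property* and *limited complementarity* a strongly stable outcome exists, and that their *ordered match* algorithm finds it in $O(N^2)$ steps for $N$ agents. We determine how far the number of questions can be reduced under these two assumptions, with a public ranking and truthful answers. If agents only compare pairs of partner sets, ordered match is exactly optimal among deterministic protocols. If they answer general yes/no questions, a new *block match* algorithm needs only $O(N^{3/2})$ of them. Our main result is a matching lower bound. It holds for randomized protocols, arbitrary questions and answers of any polynomial length, even when benefits are submodular, costs are linear, and only one link has to be decided. More generally, with $B$-bit answers the optimal worst-case number of queries is $\Theta(N\sqrt{\rho\log\rho})$, where $\rho=N/\log(NB)$, provided $\rho$ exceeds an absolute constant.

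## 1 Introduction

Institutions often exchange data without payments, because the data is hard to price or cannot legally be sold. Consider a consortium of hospitals. The value of one more partner to a hospital depends on the partners it already has, so its preference is an ordering of exponentially many sets. An intermediary cannot collect these orderings in full. It has to ask questions, and each one may require a new statistical or legal review. The number of times the members are consulted is therefore a basic cost of running the market.

Rasouli and Jordan (2021) model such a market as a network formation game. They assume that all agents rank individual partners in the same way (the top agent property). They also assume that if one partner is not worth adding, then neither is any set of partners ranked no higher (limited complementarity). Their ordered match algorithm visits every pair of agents and returns a strongly stable graph. Its quadratic cost resembles that of stable marriage, where quadratic communication is necessary. Here, however, the stable graph is described by one cutoff per agent, and each agent can confirm its cutoff with one bit. One might thus expect nearly linear cost.

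We first study comparisons between two sets of partners, the only questions that ordered match asks. It uses at most $N(N-1)$ of them, and we show that no deterministic protocol can save even one in the worst case.

We then allow other questions. Block match asks whether an agent would keep all of a proposed set of partners, and it finds the same graph with $O(N^{3/2})$ such questions.

Our main result is that the exponent $3/2$ cannot be improved by any choice of questions with answers of polynomial length. In the worst case the average agent must be consulted $\Omega(\sqrt N)$ times, whether it replies with one bit or with $N^{100}$ bits. We also find the tradeoff for longer answers. The table gives the worst-case number of queries. Every row assumes the top agent property with a public ranking, and truthful answers.

| Queries | Limited complementarity | Submodular utilities |
|---|---|---|
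| Comparisons, deterministic | exactly $N(N-1)$ | $\Theta(N^{3/2})$ |
| Comparisons, randomized | $\Theta(N^2)$ | $\Theta(N^{3/2})$ |
| Arbitrary, answers of polynomial length | $\Theta(N^{3/2})$ | $\Theta(N^{3/2})$ |
| Arbitrary, $B$-bit answers | $\Theta(N\sqrt{\rho\log\rho})$ | $\Theta(N\sqrt{\rho\log\rho})$ |

In the last row, $\rho=N/\log(NB)$ is at least an absolute constant. The last two rows hold for both deterministic and randomized protocols.

The lower bound rests on the following idea, described here for short answers. We form about $\sqrt N$ groups of about $\sqrt N$ agents. Which members of a group stop accepting partners depends unpredictably on the exact partners they have so far. A group therefore cannot usefully be asked about a decision until its earlier partners are nearly known. When two groups meet, each needs information about the other, so at least one of them has to be consulted again. There are about $N$ meetings, and each costs about $\sqrt N$ queries.

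Section 2 discusses earlier work. Section 3 gives the model and treats comparisons. Section 4 presents block match, and Section 5 proves the lower bound. Section 6 draws consequences for submodular utilities and running time, and Section 7 concludes.

## 2 Related Work

Our results draw on three areas, which we take in turn.

<u>Data exchange without money:</u> The closest work is Rasouli and Jordan (2021). The model, both preference assumptions, ordered match and the existence of a stable outcome are theirs. We know of no earlier improvement of their quadratic bound and no lower bound for their model. Later work studies randomized or fractional exchanges with balance, fairness or core constraints (Bhaskara et al., 2024; Akrami et al., 2025; Song et al., 2025; Akrami and Ray Chaudhury, 2026). Its complexity results concern those solution concepts.

<u>Queries and communication in stable matching:</u> Ng and Hirschberg (1990) prove a quadratic lower bound for stable marriage under specific queries. Segal (2007) proves one for deterministic and nondeterministic communication. Gonczarowski et al. (2019) extend it to randomized protocols and to deciding a single pair, and we follow them in allowing arbitrary questions. Common rankings are studied by Irving et al. (2008) and, in a distributed setting, by Hirvonen and Ranjbaran (2024). Künnemann et al. (2016) give subquadratic algorithms for some succinct preferences.

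These lower bounds do not give ours, since they use private rankings of individuals, whereas our ranking is common and public. They also say little about long answers, because in stable marriage one answer of $O(N\log N)$ bits per agent reveals everything.

<u>Pointer chasing and block methods:</u> A short message says little about a table entry whose index is still unknown. This principle underlies lower bounds for pointer chasing (Nisan and Wigderson, 1993) and round elimination (Miltersen et al., 1998), and Lemma 5.3 is a standard form of it. We add a symmetry argument that forces many members of a group to be queried, and a counting argument that adds these costs over pairs of groups. Block match uses the familiar idea of evaluating a dynamic programming table in blocks, as in Masek and Paterson (1980).

## 3 Sharing with Comparisons: Optimality of Ordered Match

### 3.1 Model

The agents are $[N]=\{1,\dots,N\}$, with $N\ge2$. We put $[0]=\emptyset$, write $S+j$ for $S\cup\{j\}$, and take logarithms to base two. An outcome is an undirected graph $G$, and $G_a$ is the set of partners of agent $a$. Agent $a$ cares only about $G_a$. It has a complete and transitive preference $\succeq_a$ over the subsets of $[N]\setminus\{a\}$. The preference is *strict* if no two sets are tied.

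**Definition 3.1 (Stable Outcome).** A coalition may add links between its members and delete links that touch a member. A graph is (strongly) *stable* if no such change leaves every member weakly better off and some member strictly better off.

**Assumption 3.1 (Top Agent Property).** If $i<j$ and $i,j\notin S+a$, then $S+i\succ_a S+j$. The ranking $1,\dots,N$ is public.

**Assumption 3.2 (Limited Complementarity).** If $S\succ_a S+j$, then $S\succ_a S\cup T$ for every nonempty $T\subseteq\{j,\dots,N\}\setminus(S+a)$.

Both assumptions are in force throughout.

**Remark 3.1.** For a submodular utility $u$, the first assumption implies the second. Indeed, $u(S\cup T)-u(S)\le\sum_{l\in T}(u(S+l)-u(S))$, and every term is negative.

**Definition 3.2 (Protocol).** A protocol queries one agent at a time. It chooses the agent and the question from the previous answers, and agents answer truthfully. Its cost is its worst-case number of queries. A randomized protocol must be correct with probability at least $2/3$ on every profile. A *comparison* asks an agent how it ranks two given sets.

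### 3.2 Uniqueness of the stable outcome

Agent $a$ *accepts $j$ at $S$* if $S+j\succeq_a S$, and *refuses* otherwise. Ordered match returns the graph $G^*$ defined, by induction on $i+j$, through

$$
ij\in G^*\iff i\text{ accepts }j\text{ at }G^*_i\cap[j-1]\ \text{ and }\ j\text{ accepts }i\text{ at }G^*_j\cap[i-1]. \tag{1}
$$

If $i$ refuses $j$ in (1), then by Assumption 3.2 it refuses every later agent too. Call a set $X$ *acceptable* to $a$ if $X\succeq_a Y$ for all $Y\subseteq X$.

**Lemma 3.1.** *A set $X$ is acceptable to $a$ if and only if $a$ accepts every $j\in X$ at $X\cap[j-1]$.*

*Proof.* If $a$ refuses some $j\in X$, Assumption 3.2 gives $X\cap[j-1]\succ_a X$. If it accepts all of them, then $X$ is weakly preferred to each of its prefixes. By Assumption 3.1, each prefix is the best subset of $X$ of its size. ∎

The first part of the next statement is due to Rasouli and Jordan. We include a short proof for completeness.

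**Proposition 3.1.** *The graph $G^*$ is stable. If preferences are strict, it is the only stable graph.*

*Proof.* Let a coalition move from $G^*$ to $G$. If $G\subseteq G^*$, nobody gains, by Lemma 3.1. Otherwise choose $ij\in G\setminus G^*$ with $i+j$ minimal. Both ends are in the coalition. One of them, say $i$, refuses the other in (1), so $P:=G^*_i\subseteq[j-1]$.

Put $T=G_i\setminus[j-1]$, which contains $j$. Minimality gives $G_i\subseteq P\cup T$. Let $Y$ consist of the $|G_i|$ best members of $P\cup T$. If $Y\subseteq P$, then $P\succeq_i Y\succ_i G_i$. Otherwise $Y$ strictly contains $P$, and Assumption 3.2 gives $P\succ_i Y\succeq_i G_i$. In both cases $i$ loses, so $G^*$ is stable.

Now let preferences be strict and let $G\ne G^*$. Choose a pair $ij$ on which the graphs differ, with $i+j$ minimal. The two prefixes in (1) are then the same in both graphs. If $ij\in G$, the end that refuses in (1) gains by keeping only its prefix. If $ij\notin G$, both ends gain by linking: an end that has a partner ranked below the other end replaces that partner, and an end that has none simply adds the link. ∎

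### 3.3 The number of comparisons

**Proposition 3.2.** *Under Assumptions 3.1 and 3.2, a deterministic protocol that finds a stable graph by comparisons needs $N(N-1)$ of them, and ordered match attains this number. A randomized one needs at least $N(N-1)/3$.*

*Proof.* Rule (1) takes two comparisons per pair. For the lower bound, consider the base profile in which every agent has utility $\sum_{j\in S}2^{N-j}$. Its only stable graph is the complete graph.

For each ordered pair $(a,j)$ of distinct agents, let $H=[j-1]\setminus\{a\}$. The sets $H\cup T$ with $T\subseteq\{j,\dots,N\}\setminus\{a\}$ are consecutive in $a$'s order, with $H$ at the bottom. Define a modified profile by moving $H$ to the top of this interval.

Only the comparisons between $H$ and its strict supersets in the interval change, so Assumption 3.1 still holds. Agent $a$ now refuses $l$ at $S$ only if $S=H$ and $l\ge j$, so Assumption 3.2 holds as well. The complete graph is no longer stable, because $a$ prefers $H$.

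One comparison distinguishes the base profile from at most one modified profile, since the agent $a$ and the smaller set $H$ determine $j$. On the base profile, a deterministic protocol must make a distinguishing comparison for each of the $N(N-1)$ modifications. A randomized protocol must do so for each with probability at least $1/3$. Summing gives both bounds. ∎

## 4 Sharing with General Queries: Block Match

### 4.1 Model

We now let the intermediary ask anything.

**Definition 4.1 ($B$-bit Query).** A $B$-bit query, $B\ge1$, names an agent and a function from that agent's preference, or its utility function if it has one, to $\{0,1\}^B$. The agent returns the value. We write

$$\rho=\frac{N}{\log(NB)}.$$

Questions may be arbitrarily long and computation is free. The model thus includes protocols in which all agents see all messages and the transcript determines the next speaker.

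### 4.2 Block match algorithm

**Proposition 4.1.** *Under Assumptions 3.1 and 3.2, a deterministic protocol finds $G^*$ with at most $48N^{3/2}$ queries of the form "is this set acceptable to you?". If $\rho\ge2$, a deterministic protocol finds $G^*$ with $O(N\sqrt{\rho\log\rho})$ queries of $B$ bits.*

*Proof.* We first restate (1) as a process on an $N\times N$ grid. Each row and each column starts *open* and holds the empty set. At cell $(i,j)$ nothing happens unless $i\ne j$ and both lines are open. In that case:

- row $i$ closes if agent $i$ refuses $j$ at the row's set;
- column $j$ closes if agent $j$ refuses $i$ at the column's set;
- if neither closes, the row adds $j$ to its set and the column adds $i$ to its set.

The cells may be processed in any order that traverses each line increasingly. By induction, just before cell $(i,j)$ the row holds $G^*_i\cap[j-1]$ and the column holds $G^*_j\cap[i-1]$. The process therefore computes $G^*$, and it has at most $2N$ closings. Add initially closed lines so that the side of the grid is a power of two below $2N$.

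Block match has an integer parameter $0\le k<N$ and starts with the whole grid. Suppose it enters a square $I\times J$ of side $s$. Let $J^\circ$ be the set of columns of $J$ that are open on entry, and let $P_i$ be the set held by row $i$. Each open row $i\in I$ receives one query.

- If $k=0$, it is asked whether $P_i\cup(J^\circ\setminus\{i\})$ is acceptable.
- If $k\ge1$, it is asked, for every $j\in J^\circ$ and every $D\subseteq J^\circ$ with $|D|\le k$, whether $P_i\cup\big((J^\circ\setminus(D+i))\cap[j]\big)$ is acceptable. The answer has at most $N(eN/k)^k$ bits.

The open columns receive the symmetric queries.

For $k=0$, Lemma 3.1 shows that all answers are yes exactly when the square contains no closing. For $k\ge1$, an open row has so far added every column of $J^\circ$ that it has passed, except its own and some that closed inside the square. The same holds for columns. By Lemma 3.1, the answers therefore let us simulate the square until more than $k$ closings have occurred.

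Thus the answers settle the square if it has at most $k$ closings, or if $s=1$. Otherwise we discard the simulation and recurse on the four quadrants, in the order top left, top right, bottom left, bottom right.

At most $2N/(k+1)$ squares of any one size are split. Hence at most $\min\{(2N/s)^2,\,8N/(k+1)\}$ squares of side $s$ are visited, and each costs at most $2s$ queries. Summing over powers of two, separately below and above $\sqrt{N(k+1)}$, gives

$$
\sum_s\min\Big\{\frac{8N^2}{s},\frac{16Ns}{k+1}\Big\}\le\frac{48N^{3/2}}{\sqrt{k+1}}. \tag{2}
$$

Taking $k=0$ proves the first claim.

For the second, let $\kappa$ be the least positive integer with $N(eN/\kappa)^\kappa>B$, and use $k=\kappa-1$. Since $B<2^N$, we have $\kappa\le N$, and so $(eN/\kappa)^\kappa\ge N$. It follows that $\log(NB)\le3\kappa\log(eN/\kappa)$. With $y=N/\kappa$ this reads $y\le3\rho\log(ey)$, whence $y=O(\rho\log\rho)$. The bound in (2) equals $48N\sqrt y$. ∎

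## 5 Limits of General Queries: A Matching Lower Bound

In this section we construct a random market and show that no protocol improves on block match for it by more than a constant factor.

### 5.1 Model of the hard market

We first show that every monotone rule for when to stop accepting partners comes from a submodular utility.

**Lemma 5.1.** *Fix an agent $a$. For $0\le p<N$, let $\sigma_p$ be a $\{0,1\}$-valued function on the subsets of $[p]\setminus\{a\}$ that is nondecreasing under inclusion. There is an increasing submodular function $U$ such that $u(S)=U(S)-|S|$ is strict, satisfies Assumptions 3.1 and 3.2, and has the following property. For $S\subseteq[j-1]$, agent $a$ accepts $j$ at $S$ if and only if $\sigma_p(S\cap[p])=0$ for all $p<j$.*

*Proof.* Put $\eta=1/(8N)$ and

$$
u(S)=\sum_{j\in S}\eta^{3j}-\sum_{j\in S}\eta^{3j+1}\,|S\cap[j-1]|-\sum_{p=0}^{N-1}\eta^{3p+2}\,\sigma_p(S\cap[p])\,|S\setminus[p]|.
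$$

A signed sum of at most four values of $u$ is a polynomial in $\eta$ with integer coefficients of absolute value at most $4N$. Since $4N\eta/(1-\eta)<1$, its sign is that of its lowest nonzero coefficient.

The coefficient of $\eta^{3j}$ in $u(S)$ indicates whether $j\in S$, so $u$ is strict. Let $i<j$ lie outside $S+a$. The lowest term of $u(S+i)-u(S+j)$ is $\eta^{3i}$, which gives Assumption 3.1.

Next consider $u(S+i+j)-u(S+i)-u(S+j)+u(S)$. The first sum contributes zero and the second contributes $-\eta^{3j+1}$. In the third sum, the terms with $p<i$ contribute zero. Those with $i\le p<j$ contribute nonpositive amounts, by monotonicity of $\sigma_p$. Those with $p\ge j$ have degree above $3j+1$. The expression is therefore negative, so $u$ is submodular, and Remark 3.1 gives Assumption 3.2. Since $|u|<1/2$, the function $U(S)=u(S)+|S|$ is increasing.

Finally, for $S\subseteq[j-1]$,

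$$
u(S+j)-u(S)=\eta^{3j}-\eta^{3j+1}|S|-\sum_{p<j}\eta^{3p+2}\sigma_p(S\cap[p]).
$$

This is positive exactly when the last sum vanishes. ∎

**Groups.** Let $m\ge2$ and $k\ge1$ be integers with $4m^2k+2\le N$, and put $s=2mk$. In order of rank, the market consists of *row groups* $R_1,\dots,R_m$, one *observer* $o$, *column groups* $C_1,\dots,C_m$, and the remaining agents, who include agent $N$. Every group has $s$ members. The row groups and the column groups are *opposite* to each other.

**Histories and tables.** A *history of length $\ell$* for $R_i$ is a sequence $x=(x_1,\dots,x_\ell)$ with $x_l\subseteq C_l$ and $|x_l|=s-ik$. For $C_j$ we instead require $x_l\subseteq R_l$ and $|x_l|=s-jk$.

Each group $V$ independently draws a *table*. For every history $x$ of length $0\le\ell<m$, in order of length, let

$$
A_V(x)=V\setminus\bigcup_{y\text{ a proper prefix of }x}D_V(y),
$$

and draw $D_V(x)$ as a fresh uniform $k$-element subset of $A_V(x)$. These are the members who stop accepting partners after history $x$. Note that $|A_V(x)|=s-\ell k>s/2$. The observer independently draws a uniform sign $\zeta_x$ for every history $x$ of length $m$ for $R_m$.

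**Utilities.** We apply Lemma 5.1 to the following rules. All rules not mentioned are zero.

- Let $a\in V$ and $0\le\ell<m$, and let $p$ be the position just before the $(\ell+1)$-st opposite group. Set $\sigma_p(S)=1$ exactly when $S\supseteq x_1\cup\dots\cup x_\ell$ for some history $x$ of length $\ell$ with $a\in D_V(x)$.
- For the observer, let $p=\max C_m$. Set $\sigma_p(S)=1$ exactly when $S\supseteq x_1\cup\dots\cup x_m$ for some $x$ with $\zeta_x=-1$.

These rules are monotone. The utility of $a\in V$ depends only on $\{x:a\in D_V(x)\}$. Two histories of the same length for the same group have the same total size, so neither strictly contains the other. Hence, when an agent's partners in the first $\ell$ opposite groups form a history $x$, the corresponding rule simply reads the entry at $x$.

**Realized histories.** Start from empty sequences $X_{i0}$ and $Y_{0j}$. For $i,j\in[m]$, define recursively

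$$
\begin{aligned}
r_{ij}&=A_{R_i}(X_{i,j-1})\setminus D_{R_i}(X_{i,j-1}), & X_{ij}&=(c_{i1},\dots,c_{ij}),\\
c_{ij}&=A_{C_j}(Y_{i-1,j})\setminus D_{C_j}(Y_{i-1,j}), & Y_{ij}&=(r_{1j},\dots,r_{ij}).
\end{aligned}
$$

Since $|r_{ij}|=s-jk$ and $|c_{ij}|=s-ik$, the sequence $X_{ij}$ is a history for $R_i$ and $Y_{ij}$ is a history for $C_j$. We call them the *realized* histories.

**Lemma 5.2.** *(a) A group's realized histories are determined by the tables of the other groups. (b) Agents $o$ and $N$ are linked in the unique stable graph if and only if $\zeta_{X_{mm}}=1$.*

*Proof.* (a) By induction, $r_{ij}$ is determined by the tables of $R_1,\dots,R_i,C_1,\dots,C_{j-1}$, and $c_{ij}$ by those of $R_1,\dots,R_{i-1},C_1,\dots,C_j$.

(b) We claim that in (1), an agent $a\in R_i$ accepts $b\in C_j$ exactly when $a\in r_{ij}$, and $b$ accepts $a$ exactly when $b\in c_{ij}$. We use induction on $i+j$, with $r_{i0}=R_i$. If $a\notin r_{i,j-1}$, then $a$ has already refused someone, and so it refuses $b$. Otherwise its partners in $C_1,\dots,C_{j-1}$ are $c_{i1},\dots,c_{i,j-1}$. Its rules then read the entries at the prefixes of $X_{i,j-1}$, and they all vanish exactly when $a\in r_{ij}$. The argument for $b$ is symmetric.

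A column agent accepts $o$ exactly when it accepts the members of $R_m$. The observer's partners in $C_j$ are thus $c_{mj}$, and its rule reads $\zeta_{X_{mm}}$. Agent $N$ accepts everyone. ∎

### 5.2 Optimality of block match

**Proposition 5.1.** *There are absolute constants $c,\rho_0>0$ with the following property. Whenever $\rho\ge\rho_0$, there is a pair of agents such that every randomized protocol with $B$-bit queries that decides whether this pair is linked in the stable graph has cost at least*

$$cN\sqrt{\rho\log\rho}.$$

*This holds even if the protocol need only be correct on strict profiles with the top agent property and utilities $U_a(S)-|S|$, where each $U_a$ is increasing and submodular.*

*Proof.* We use the market of Section 5.1 and the pair $\{o,N\}$, with

$$
m=\Big\lfloor\frac{\sqrt{\rho\log\rho}}{30}\Big\rfloor,\qquad k=\Big\lfloor\frac{N-2}{4m^2}\Big\rfloor,\qquad w=\Big\lfloor\frac{s}{1000}\Big\rfloor,\qquad K=BN^{16}.
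$$

Choose $\rho_0$ large enough that $N\ge200$ and $m/2\ge\rho^{1/3}$. Since $N/m^2\ge900\log(NB)/\log\rho\ge900$, we have

$$
k\ge\frac{N}{5m^2}\ge\frac{180\log(NB)}{\log\rho},\qquad\text{and so}\qquad (m/2)^{k/2}\ge(NB)^{30}. \tag{3}
$$

By fixing the random choices of the protocol, we obtain a deterministic protocol that is correct with probability at least $2/3$ on the random market. Pad it so that it always makes $Q$ queries. We may assume $Q<N^2$, since otherwise we are done. Put

$$
\lambda=\sqrt{2QB/K},\qquad\gamma=s^3(Q+1)\lambda,\qquad\text{so that}\qquad\lambda\le\gamma\le1/N. \tag{4}
$$

Let $\Pi_t$ be the sequence of the first $t$ answers. For a random variable $X$, write $p^X_t(x)=\Pr[X=x\mid\Pi_t]$, and define

$$
T(X)=\min\{0\le t\le Q:\ p_t^X(X)\ge1/K\},
$$

with $T(X)=\infty$ if there is no such $t$. This is the first time at which the true value of $X$ is a plausible guess. If $X'$ is a function of $X$, then $T(X')\le T(X)$.

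We need two lemmas. The first says that a table entry is hidden as long as its index is not a plausible guess.

**Lemma 5.3.** *Let $F,\Gamma,\xi$ be independent, where $\xi=(\xi_x)$ is a finite family of independent uniform signs. Suppose that the utilities of a set $V$ of agents are determined by $(\Gamma,\xi)$, and that $F$ determines all other utilities and an index $X$.*

*(a) An answer from a member of $V$ does not change $p^X_t$.*

*(b) If $g\in[-1,1]$ is a function of $(F,\Gamma,\Pi_t)$ that vanishes whenever $p^X_t(X)\ge1/K$, then $|\mathbb E[\xi_Xg]|\le\lambda$.*

*Proof.* The event that $\Pi_t$ takes a given value is the intersection of a condition on $F$ and a condition on $(\Gamma,\xi)$. These two variables therefore remain independent given $\Pi_t$, which proves (a).

Put $e_x=\mathbb E[\xi_x\mid\Gamma,\Pi_t]$. By the same independence, $\mathbb E[\xi_X\mid F,\Gamma,\Pi_t]=e_X$, and $X$ has law $p^X_t$ given $(\Gamma,\Pi_t)$. The Cauchy–Schwarz inequality gives

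$$
|\mathbb E[\xi_Xg]|\le\mathbb E\sum_{x:\,p^X_t(x)<1/K}p^X_t(x)\,|e_x|\le\Big(\frac1K\,\mathbb E\sum_xe_x^2\Big)^{1/2}.
$$

A sign with mean $e_x$ has entropy at most $1-e_x^2/2$ bits. By subadditivity of entropy,

$$\tfrac12\,\mathbb E\sum_xe_x^2\le H(\xi\mid\Gamma)-H(\xi\mid\Gamma,\Pi_t)\le QB.$$

This proves (b). ∎

The second lemma says that a group must usually be queried many times *after* its history becomes plausible and before its response does.

**Lemma 5.4.** *Let $V$ be a group and $X$ its realized history of a given length $\ell<m$. Put $A=A_V(X)$ and $D=D_V(X)$. With probability at least $49/50$, either $T(A\setminus D)=\infty$, or more than $w$ queries go to $V$ at steps in the interval $(T(X),\,T(A\setminus D)]$.*

*Proof.* For $0\le h\le w$, let $\tau_h$ be the transcript stopped just before the $(h+1)$-st query to $V$ after step $T(X)$. If there is no such query, let $\tau_h=\Pi_Q$. Let $W_h$ be the set of members of $V$ queried after step $T(X)$ within $\tau_h$, and put $M_h=A\setminus W_h$. Then $|M_h|\ge s/2-w\ge s/4$. The variable $Z_h=(X,A,\tau_h)$ determines $T(X)$, $W_h$ and $M_h$.

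*Step 1: two members of $M_h$ can be exchanged.* Fix $h$ and distinct $a,a'\in V$, and let $\pi$ be their transposition. Let $D'=\pi D$ if $a,a'\in M_h$, and $D'=D$ otherwise. We claim that, in total variation distance,

$$
d_{TV}\big((Z_h,D),(Z_h,D')\big)\le(Q+1)\lambda. \tag{5}
$$

Generate the table of $V$ as follows. Draw a table $\Gamma$ from the original distribution, and an independent uniform sign $\xi_x$ for every history $x$ of length $\ell$. Whenever $\xi_x=-1$ and $a,a'\in A_V(x)$, apply $\pi$ to the entries at $x$ and at all extensions of $x$.

Given the entries at shorter histories, these subtables are independent, and the law of the one at $x$ is invariant under permutations of $A_V(x)$. The resulting table therefore has the correct distribution. Only the utilities of $a$ and $a'$ depend on $\xi$. Let $F$ consist of all other tables and $\zeta$. By Lemma 5.2(a), $F$ determines $X$, and so $(F,\Gamma)$ determines $A$.

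For any function $\phi$ with values in $[0,1]$ we have $\phi(Z_h,D)-\phi(Z_h,D')=\xi_Xg$, where

$$
g=\mathbf 1[a,a'\in M_h]\,\big(\phi(Z_h,\Gamma(X))-\phi(Z_h,\pi\Gamma(X))\big).
$$

Fix $v\in\{0,\dots,Q,\infty\}$ and put $g_v=g\,\mathbf 1[T(X)=v]$. Let $t=0$ if $v=0$, let $t=v-1$ if $1\le v\le Q$, and let $t=Q$ if $v=\infty$. We show that $g_v$ is a function of $(F,\Gamma,\Pi_t)$.

From these data we can continue the protocol after step $t$ until it ends or is about to query $a$ or $a'$. This produces a prefix $\Pi^*$ of the true transcript. Suppose $g_v\ne0$. Then neither agent is queried after step $v$ within $\tau_h$. If $1\le v\le Q$, step $v$ changes the posterior of $X$, so by Lemma 5.3(a) it does not query $V$ either. Hence $\tau_h$ is a prefix of $\Pi^*$.

A transcript determines the next agent to be queried. From $X$ and $\Pi^*$ we can therefore tell whether $\tau_h$ is a prefix of $\Pi^*$. If it is, we recover $Z_h$ and compute $g_v$. If it is not, then $g_v=0$.

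In particular $g_0$ is a function of $(F,\Gamma)$, so $\mathbb E[\xi_Xg_0]=0$. For each of the other $Q+1$ values of $v$, the function $g_v$ vanishes when $p^X_t(X)\ge1/K$, so Lemma 5.3(b) applies. Summing over $v$ proves (5).

*Step 2: all members of $M_h$ can be shuffled.* Let $D_h^*$ be obtained from $D$ by applying a fresh uniform permutation of $M_h$. Let $\mu$ be the conditional law of $D$ given $Z_h$, and let $\delta$ be the sum of $d_{TV}(\mu,\pi\mu)$ over all transpositions $\pi$ of $M_h$. By (5), $\mathbb E\delta\le s^2(Q+1)\lambda$. Every permutation of $M_h$ is a product of at most $s$ transpositions, so by the triangle inequality it moves $\mu$ by at most $s\delta$. Averaging gives

$$
d_{TV}\big((Z_h,D),(Z_h,D_h^*)\big)\le\gamma. \tag{6}
$$

*Step 3: few members of $D$ are queried.* The agent queried right after $\tau_h$, if there is one, is determined by $Z_h$. By (4) and (6), it lies in $D\cap M_h$ with probability at most $4k/s+\gamma\le5k/s$. Every member of $D\cap W_w$ arises in this way for some $h<w$. Thus $\mathbb E|D\cap W_w|\le5kw/s$, and Markov's inequality gives

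$$
\Pr\big[|D\cap W_w|>k/2\big]\le10w/s\le1/100. \tag{7}
$$

*Step 4: the rest of $D$ cannot be guessed.* Let $\mathcal L$ be the family of sets $E\subseteq A$ such that $p_t^{A\setminus D}(A\setminus E)\ge1/K$ for some $t$ not exceeding the length of $\tau_w$. This family is determined by $Z_w$ and has at most $(Q+1)K$ members. If the conclusion of the lemma fails, then $T(A\setminus D)$ is at most the length of $\tau_w$, and so $D\in\mathcal L$.

Condition on $Z_w$ and on $D\cap W_w=D_w^*\cap W_w$, and suppose this set has at most $k/2$ members. Then $D_w^*\cap M_w$ is a uniform $d$-element subset of $M_w$, where $k/2\le d\le k$. The number of such subsets is at least $(|M_w|/d)^d\ge(m/2)^{k/2}$. By (3), (4), (6) and (7),

$$
\Pr[D\in\mathcal L]\le\frac1{100}+\gamma+\frac{(Q+1)K}{(m/2)^{k/2}}\le\frac1{100}+\frac2N\le\frac1{50}.
$$

This proves the lemma. ∎

It remains to add up these costs without counting any query twice. Put $\alpha_{ij}=T(X_{ij})$ and $\beta_{ij}=T(Y_{ij})$. A history determines its prefixes, so $\alpha_{ij}$ is nondecreasing in $j$ and $\beta_{ij}$ is nondecreasing in $i$. Moreover $T(r_{ij})\le\beta_{ij}$ and $T(c_{ij})\le\alpha_{ij}$. By Lemma 5.4, each of the following events has probability at least $49/50$.

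- $\mathcal R_{ij}$: if $\beta_{ij}<\infty$, then $R_i$ receives more than $w$ queries in $(\alpha_{i,j-1},\beta_{ij}]$.
- $\mathcal C_{ij}$: if $\alpha_{ij}<\infty$, then $C_j$ receives more than $w$ queries in $(\beta_{i-1,j},\alpha_{ij}]$.

Call $(i,j)$ *costly* if $R_i$ receives more than $w$ queries in $(\alpha_{i,j-1},\alpha_{ij}]$, or $C_j$ receives more than $w$ queries in $(\beta_{i-1,j},\beta_{ij}]$. For any one group these intervals are disjoint, so

$$
Q\ge(w+1)\cdot\#\{\text{costly pairs}\}. \tag{8}
$$

Suppose that $\mathcal R_{ij}$ and $\mathcal C_{ij}$ hold and that $\beta_{ij}<\infty$. If $\beta_{ij}\le\alpha_{ij}$, then $\mathcal R_{ij}$ makes $(i,j)$ costly. If $\alpha_{ij}<\beta_{ij}$, then $\mathcal C_{ij}$ does.

Finally, correctness forces these times to be finite with constant probability. Let $\omega=1$ if the protocol declares $o$ and $N$ linked, and $\omega=-1$ otherwise. Apply Lemma 5.3(b) with $V=\{o\}$, $\xi=\zeta$, constant $\Gamma$, $X=X_{mm}$ and $g=\omega\,\mathbf 1[p^X_Q(X)<1/K]$. Together with Lemma 5.2(b), this gives

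$$
\tfrac13\le\mathbb E[\omega\,\zeta_{X_{mm}}]\le\Pr[\alpha_{mm}<\infty]+\lambda.
$$

If $\alpha_{mm}<\infty$, then $\alpha_{mj}<\infty$. If $\mathcal C_{mj}$ also holds, the interval $(\beta_{m-1,j},\alpha_{mj}]$ is nonempty, so $\beta_{ij}<\infty$ for all $i<m$. Every pair $(i,j)$ with $i<m$ is therefore costly with probability at least $\frac13-\lambda-\frac3{50}\ge\frac14$.

Take expectations in (8), and use $sm=2m^2k\ge2N/5$ from (3). We obtain

$$
Q\ge\frac{s}{1000}\cdot\frac{m(m-1)}4\ge\frac{N(m-1)}{10^4}.
$$

By the choice of $m$, this proves Proposition 5.1. ∎

**Corollary 5.1.** *Under Assumptions 3.1 and 3.2, and for $\rho\ge\rho_0$, the optimal number of $B$-bit queries for finding a stable graph is $\Theta(N\sqrt{\rho\log\rho})$, with or without randomization. It is $\Theta(N^{3/2})$ when $B\le N^{C}$ for a fixed $C$. It is $\Theta(N^{(3-\varepsilon)/2}\sqrt{\log N})$ when $B=\lceil2^{N^\varepsilon}\rceil$ for a fixed $0<\varepsilon<1$.*

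This follows from Propositions 3.1, 4.1 and 5.1. At the far end of the range, $N$ queries of $2^{N-1}$ bits suffice, since each agent can then list all its acceptable sets.

**Remark 5.1.** Checking the outcome is much cheaper than finding it. Guess for each $i$ the first agent $\theta_i$ that it refuses in (1), with $\theta_i=N+1$ if there is none. Link distinct $i$ and $j$ when $j<\theta_i$ and $i<\theta_j$. Each agent can confirm with one bit that $\theta_i$ is its first refusal in this graph, and if all confirm, the graph satisfies (1). So Proposition 5.1 cannot be obtained from a lower bound on certificates, the method of Segal (2007).

## 6 Extensions to Submodular Utilities and Running Time

The quadratic bound of Proposition 3.2 depends on the complementarities that Assumption 3.2 still permits. With diminishing returns, comparisons are as useful as any queries with answers of polynomial length.

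**Proposition 6.1.** *For submodular utilities with the top agent property, the optimal number of comparisons for finding a stable graph is $\Theta(N^{3/2})$, with or without randomization.*

*Proof.* The lower bound is Proposition 5.1 with $B=2$. For the upper bound, we claim that a nonempty set $X$ with last member $l$ is acceptable exactly when $X\succeq_a X\setminus\{l\}$. Necessity is clear. If $X$ is not acceptable, then by Lemma 3.1 agent $a$ refuses some $j\in X$ at $X\cap[j-1]$. By Assumption 3.1 it refuses $l$ at that set, and by submodularity it refuses $l$ at $X\setminus\{l\}$. Each query of block match with $k=0$ thus takes at most one comparison. ∎

When benefits depend only on the amount of data, the saving extends to computation.

**Proposition 6.2.** *Suppose $u_a(S)=f_a\big(d_a+\sum_{j\in S}d_j\big)-c_a|S|$, where $d_1>\dots>d_N>0$ and each $f_a$ is concave and strictly increasing. If arithmetic and evaluations of $f_a$ take unit time, then a stable graph, represented by $N$ cutoffs, can be computed in time $O(N^{3/2})$.*

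*Proof.* These utilities are submodular and satisfy Assumption 3.1. Run block match with $k=0$, storing for each line only its status and its total amount of data. On entering a square of side $s$, compute in time $O(s)$ the total data and the last two members of the open columns, and likewise of the open rows. Each comparison from Proposition 6.1 and each update then takes constant time. By (2), the total time is $O(N^{3/2})$.

Record the column $\theta_i$ at which row $i$ closes, with $\theta_i=N+1$ if it stays open. The grid process is symmetric, so distinct $i$ and $j$ are linked exactly when $j<\theta_i$ and $i<\theta_j$. ∎

**Remark 6.1.** We do not claim a matching lower bound for this last class. The utilities of Section 5 depend on the identities of the partners, have long descriptions, and use exponentially small utility differences.

## 7 Conclusions

We determined the query cost of stable bilateral data sharing under the top agent property and limited complementarity, with a public ranking and truthful answers. Ordered match is exactly optimal among deterministic comparison protocols. Asking whether a set is acceptable reduces the cost to $O(N^{3/2})$. Randomization, arbitrary questions and answers of polynomial length give no further asymptotic improvement in the worst case, even with submodular benefits and linear costs. It remains open whether utilities that depend only on data size and the number of partners admit an algorithm with nearly linear running time.
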